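# The Smoothed Satisfaction of Voting Axioms with Any Number of Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the Condorcet criterion and participation can be reconciled in the smoothed social choice framework when the number $m$ of alternatives is not fixed. An adversary chooses $n$ votes, and each is replaced with probability $\phi$ by a uniformly random ranking. We prove that $B$ agents can create, destroy, or replace a Condorcet winner with probability $O(B/\sqrt{\phi n})$, where the constant **does not depend on $m$**. The same bound therefore holds for the group no-show paradox under Black's rule. For $m\ge4$ and $\phi\le 1/3$, we prove a matching lower bound for every Condorcet-consistent rule. The upper bound extends to Plackett–Luce and Thurstone noise with up to exponentially many alternatives. In contrast, Schulze and ranked pairs, which have the optimal rate for each fixed $m$, violate participation with constant probability once $m\ge(\phi n)^2$. Under Impartial Culture, the optimal rate for large $n$ is $m^{-\Theta(1)}/\sqrt n$.

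## 1 Introduction

*"Condorcet's principle implies the no show paradox"* [10]. With four or more alternatives and enough agents, no voting rule satisfies both the Condorcet criterion (CC) and participation (Par). A designer who values both axioms must therefore ask how rarely the conflict can be made to occur, and by which rule.

Xia [18, 19] proposed to study such questions by smoothed analysis. An adversary assigns to each agent a distribution over rankings from a set $\Pi$, and the votes are drawn independently. For an axiom $X$ and a rule $r$, the quantity of interest is

$$\mathrm{Vio}_\Pi(X,r,n)=\sup_{\vec\pi\in\Pi^n}\ \Pr_{P\sim\vec\pi}[\,r\text{ violates }X\text{ at }P\,],$$

which is one minus the smoothed satisfaction of $X$. For fixed $m\ge4$ and under mild conditions on $\Pi$, Xia [19] proved that maximin, Copeland, Schulze, ranked pairs, and Black's rule all violate Par with probability $\Theta(n^{-1/2})$. He later showed that no rule satisfying CC has a better rate [20].

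These results do not distinguish among the five rules, and their constants depend on $m$. The general upper bounds carry a factor $\epsilon^{-3/2}$, where $\epsilon\le 1/m!$ is the least probability of a ranking [5]. The dependence on $m$ in the lower bound is named as a major limitation in [20]. Yet the motivating applications in [19], such as search and recommendation, involve many alternatives. This leads to the following question.

> **With many alternatives, does noise still reconcile CC and Par, and under which rules?**

**Example 1 (Noise level).** Let $\Pi_\phi$ be the set of distributions that give every ranking probability at least $\phi/m!$. An agent with such a distribution votes uniformly at random with probability $\phi$, and otherwise as the adversary wishes. Every strictly positive model of [19] is contained in some $\Pi_\phi$, and $\Pi_1$ is Impartial Culture (IC).

### 1.1 Our Contributions

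**First, stability of the Condorcet winner (Theorem 1).** Under $\Pi_\phi$, the probability that $B$ agents can affect the existence or identity of the Condorcet winner is $O(B/\sqrt{\phi n})$, uniformly over all $m$. The same holds for a broad class of random utility noise, with up to exponentially many alternatives.

**Second, the optimal rate over all rules (Theorem 2).** For $m\ge4$ and $\phi\le1/3$, the least achievable probability of violating CC or participation for groups of size $B$ is $\Theta(\min\{1,B/\sqrt{\phi n}\})$, with absolute constants. Black's rule attains it. The optimal rate is the same for half-way monotonicity and for strategy-proofness.

**Third, a separation between rules (Theorem 3).** Schulze and ranked pairs are worse than Black's rule by a power of $m$. See Table 1.

**Fourth, a polynomial version of Moulin's theorem under IC (Theorem 4).** For large $n$, the optimal rate under IC is $m^{-\Theta(1)}/\sqrt n$.

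| | Best rule satisfying CC | Black | Schulze, ranked pairs |
|---|---|---|---|
| Fixed $m,\phi$ [19, 20] | $\Theta(n^{-1/2})$ | $\Theta(n^{-1/2})$ | $\Theta(n^{-1/2})$ |
| Uniformly in $m,\phi$ | $\Theta((\phi n)^{-1/2})$ | $\Theta((\phi n)^{-1/2})$ | $\Omega(\min\{1,m^{1/4}(\phi n)^{-1/2}\})$ |

*Table 1: Smoothed probability of violating Par under $\Pi_\phi$, for $m\ge4$, large $n$, and $1/n\le\phi\le1/3$.*

### 1.2 Related Work and Discussions

**Smoothed CC and Par.** The closest results are those of Xia. For fixed $m$, he proved the $\Omega(B/\sqrt n)$ lower bound for all rules [20] and the matching upper bound for generalized scoring rules [21]. Flanigan, Halpern, and Psomas [5] made the dependence on $\epsilon$ explicit. Under Mallows noise, they obtained bounds polynomial in $m$ for plurality and Borda, which do not satisfy CC. We know of no earlier smoothed bound on Par for a rule satisfying CC that is independent of $m$.

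**Many alternatives.** Simulations indicate that the no-show paradox becomes more frequent for common rules as $m$ grows [3]. The probability that a Condorcet winner exists under IC with large $m$ is studied in [14, 16]. Our Lemma 2 is a cruder estimate of this kind, but it allows near-ties and arbitrary adversarial margins. Theorem 4 is an analogue of the quantitative Gibbard–Satterthwaite theorems with polynomial dependence on $m$ [6, 9].

**Techniques.** The event that a given alternative is the Condorcet winner is an intersection of $m-1$ halfspaces. General boundary estimates for such sets lose a factor $\sqrt{\log m}$ (see Nazarov's bound in [7], and [12]), and there are $m$ events to sum over. We avoid both losses by an influence argument in the style of Margulis and Russo, combined with the level-1 inequality [11].

Our lower bounds use the base profile of Brandt, Geist, and Peters [2], the link between abstention and vote reversal [13, 15], and Xia's idea of scaling a proof diagram [20]. Theorem 3 uses Valiant's amplification [17] and the bilevel graphs of Erdős and Moser [4].

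## 2 Preliminaries

Let $\mathcal A=[m]$ be the set of alternatives. A *vote* is a linear order on $\mathcal A$, and a *profile* $P$ is a nonempty vector of votes. A *rule* maps each profile to one alternative. We assume neither anonymity nor neutrality. The letters $c,C$ denote positive constants that may change from line to line, and logarithms are natural.

**Margins and Condorcet winners.** Let $P[a\succ b]$ be the number of votes that rank $a$ above $b$, and let $w_P(a,b)=P[a\succ b]-P[b\succ a]$. Alternative $a$ is the *Condorcet winner* if $w_P(a,b)>0$ for all $b\ne a$. We write $\mathrm{CW}(P)$ for the possibly empty set of Condorcet winners.

**Definition 1 (Stability).** A profile $P$ is *$B$-stable* if $\mathrm{CW}(P')=\mathrm{CW}(P)$ for every profile $P'$ obtained by deleting or replacing at most $B$ votes.

**Voting rules.** A *positional scoring rule* assigns nonincreasing scores to positions and chooses the highest total score. Here its ties are broken lexicographically. The *Condorcetification* of a rule $r$ chooses the Condorcet winner if there is one, and $r(P)$ otherwise. *Black's rule* is Condorcetified Borda.

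The strength of a directed path is its least margin, and $s[a,b]$ is the greatest strength of a path from $a$ to $b$. The *Schulze* winners are the alternatives $a$ with $s[a,b]\ge s[b,a]$ for all $b\neq a$. *Ranked pairs* considers edges in nonincreasing order of margin, fixes each edge that does not close a cycle, and chooses the source. Its winners are the alternatives chosen under some such order. A *refinement* of either method always chooses one of its winners.

**Axioms of voting.** A rule violates CC at $P$ if a Condorcet winner exists and is not chosen. It violates $X_B$ at $P$ if a nonempty group of at most $B$ agents can obtain a winner that they all strictly prefer by:

- abstaining, for $X=\mathrm{Par}$ (participation);
- reversing their votes, for $X=\mathrm{HM}$ (half-way monotonicity);
- changing their votes arbitrarily, for $X=\mathrm{SP}$ (strategy-proofness).

It violates $\mathrm{CC}\wedge X_B$ if it violates either axiom.

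**Definition 2 (Random utility noise).** A *random utility distribution* draws independent atomless utilities $(U_a)_{a\in\mathcal A}$ and ranks the alternatives by decreasing utility. It is *$\delta$-overlapping* if there are $\ell_1<\ell_2$ such that every $U_a$ lies in each of

$$J_1=(-\infty,\ell_1],\qquad J_2=(\ell_1,\ell_2],\qquad J_3=(\ell_2,\infty)$$

with probability at least $\delta$. Let $\Pi_{\phi,\delta}$ consist of all mixtures $\phi\nu+(1-\phi)\nu'$, where $\nu$ is $\delta$-overlapping and $\nu'$ is arbitrary.

**Example 2.** The uniform distribution is $\frac13$-overlapping. Plackett–Luce with weights in $[\theta,1]$ is $\frac\theta8$-overlapping: let $-U_a$ be exponential with rate equal to the weight of $a$, and take $(\ell_1,\ell_2)=(-2,-1)$. Thurstone's model with unit variances and means in a fixed bounded interval is $\delta$-overlapping for a fixed $\delta>0$. In each case $\delta$ is independent of $m$.

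## 3 The Smoothed Satisfaction of CC and Par for All $m$

**Theorem 1 (Stability of the Condorcet winner).** *There are an absolute constant $C$ and, for each $\delta>0$, constants $C_\delta,c_\delta>0$ such that the following hold for all $m\ge2$, $n\ge1$, $B\ge1$, and $\phi\in(0,1]$.*

*(a) For every $\vec\pi\in\Pi_\phi^n$,*
$$\Pr_{P\sim\vec\pi}[P\text{ is not }B\text{-stable}]\le \frac{CB}{\sqrt{\phi n}}.$$

*(b) If $m\le\exp(c_\delta\phi n)$, the same bound holds with $C_\delta$ in place of $C$ for every $\vec\pi\in\Pi_{\phi,\delta}^n$.*

**Theorem 2 (The optimal rate).** *There is an absolute constant $n_0$ such that, for all $X\in\{\mathrm{Par},\mathrm{HM},\mathrm{SP}\}$, $m\ge4$, $n\ge n_0$, $B\ge1$, and $\phi\in(0,1/3]$,*
$$\inf_r\ \mathrm{Vio}_{\Pi_\phi}(\mathrm{CC}\wedge X_B,r,n)=\Theta\!\left(\min\left\{1,\frac{B}{\sqrt{\phi n}}\right\}\right),$$
*with absolute implied constants. More precisely:*

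*(a) For Par and HM, every Condorcetified positional scoring rule attains the upper bound. For SP, a Condorcetified constant rule does. These rules violate $X_B$ only at profiles that are not $B$-stable.*

*(b) Every rule $r$ with $\mathrm{Vio}_{\Pi_\phi}(\mathrm{CC},r,n)\le1/8$ has $\mathrm{Vio}_{\Pi_\phi}(X_B,r,n)\ge c\min\{1,B/\sqrt{\phi n}\}$.*

**Generality.** By the last sentence of Theorem 2(a), the upper bound holds in every setting of Theorem 1. For instance, each agent may have her own adversarial Plackett–Luce weights in $[\theta,1]$. Theorem 2(b) shows that tolerating a small constant probability of violating CC does not improve the rate. The constants in our proofs are large, and we have not optimized them.

**Example 3 (The restriction on $m$ in Theorem 1(b) is needed).** Let $n$ be even, and let every utility fall in each $J_i$ with probability $1/3$. Inside $J_3$, give the alternatives disjoint intervals, ordered one way for half of the agents and the opposite way for the rest. If $m\ge n3^n$, then with probability $1-o(1)$ two alternatives fall in $J_3$ in every vote. Each wins at least half of the votes against every opponent, so there is no Condorcet winner. Moving one of them to the top of one vote in each half makes it the Condorcet winner. Thus the profile is not $2$-stable.

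**Theorem 3 (Smoothed Par: Schulze and ranked pairs).** *There are absolute constants $c,n_0>0$ such that, for all $m\ge10$, $n\ge n_0$, $\phi\in(0,1/3]$, and every refinement $r$ of Schulze or ranked pairs,*
$$\mathrm{Vio}_{\Pi_\phi}(\mathrm{Par}_1,r,n)\ge c\min\left\{1,\frac{m^{1/4}}{\sqrt{\phi n}}\right\}.$$

**Intuitive explanations.** Noise in the position of an alternative moves all of its margins together, so its worst margin does not concentrate near zero. Noise specific to pairs prevents many alternatives from being plausible Condorcet winners. These two facts give Theorem 1. Under Schulze and ranked pairs, the adversary can instead make the winner depend on a comparison of two quantities, each of which aggregates many independent margins. Both quantities concentrate, so they often tie.

The lower bound of Theorem 2 cannot extend to $\phi=1$, as the next theorem shows.

**Theorem 4 (Impartial Culture).** *There is an absolute constant $C$ such that, for all $X\in\{\mathrm{Par},\mathrm{HM},\mathrm{SP}\}$, $m\ge5$, and $n\ge m^C$,*
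$$\frac{1}{m^{C}\sqrt n}\ \le\ \inf_r\ \mathrm{Vio}_{\Pi_1}(\mathrm{CC}\wedge X_1,r,n)\ \le\ C\sqrt{\frac{\log m}{mn}}.$$

The four theorems are proved in Appendices B and C.

## 4 Beyond CC and Par: The Pivot and Contender Lemmas

Theorem 1 rests on two lemmas that involve no voting rule or axiom. Both are proved in Appendix A.

Let the agents be independent. Agent $j$ has an indicator $\xi_j$ with mean $\phi_j>0$. If $\xi_j=1$, she votes according to $\delta$-overlapping utilities $(U_{j,a})_a$ that are independent of $\xi_j$. Otherwise she uses an arbitrary distribution. With $J_1,J_3$ denoting her intervals, define

$$\psi_{j,a}=\frac1\delta\cdot\frac{\mathbf 1\{U_{j,a}\in J_1\}}{\Pr[U_{j,a}\in J_1]}-\frac{1-\delta}{\delta}\cdot\frac{\mathbf 1\{U_{j,a}\in J_3\}}{\Pr[U_{j,a}\in J_3]},\qquad H_a=\sum_{j=1}^n\left(1-\frac{\xi_j\psi_{j,a}}{\phi_j}\right).$$

Note that $\mathbb E\psi_{j,a}=1$ and $|\psi_{j,a}|\le\delta^{-2}$. Let $V_a=\min_{b\ne a}P[a\succ b]$.

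**Lemma 1 (Pivot lemma).** *For every alternative $a$ and every integer $t\ge1$,*
$$t\cdot\Pr[V_a=t]\le\mathbb E\big[\mathbf 1\{V_a\ge t\}\,H_a\big].$$

The lemma bounds the probability of a boundary event by a correlation with one centered sum of independent variables, whatever the number of opponents. The second lemma lets us sum these bounds over $a$.

**Lemma 2 (Contender lemma).** *Let $w$ be the margins of $N$ independent votes, and let $A$ be any real antisymmetric $m\times m$ matrix. Call $a$ a contender if $A_{ab}+w(a,b)\ge-2\sqrt N$ for all $b\ne a$. Let $p_{(k)}$ be the $k$-th largest of the $m$ probabilities of being a contender.*

*(a) If the votes are uniform and $N\ge1024$, then $p_{(k)}\le Ck^{-3/2}$ for all $k$, where $C$ is absolute.*

*(b) If the votes have $\delta$-overlapping distributions, then $p_{(k)}\le Ck^{-1-\gamma}$ for all $k\le e^{cN}$, where $C,c,\gamma>0$ depend only on $\delta$.*

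Uniqueness of the Condorcet winner suggests a bound of order $1/k$. The point of Lemma 2 is that the exponent exceeds $1$.

## 5 Future Work

What is the dependence on $m$ for maximin, Copeland, and STV? Can a rule that always chooses from the Smith set attain the rate in Theorem 2? The exact exponents in Theorems 3 and 4 are also open. Finally, Mallows noise is not covered by our analysis, and it would be useful to know which dispersions allow a bound independent of $m$.

## A Materials for Section 4: The Two Lemmas

Besides the inequalities of Chebyshev, Chernoff, Hoeffding, and Bernstein, we use Kolmogorov's lower bound [8, Lemma 8.1].

**(K)** For every $\eta>0$ there are $y_0,\epsilon_0>0$ with the following property. Let $T$ be a sum of independent centered variables, each bounded by $1$ in absolute value, and let $\tau^2=\operatorname{Var}T$. If $y_0\le y\le\epsilon_0\tau$, then $\Pr[T>y\tau]\ge\exp(-(1+\eta)y^2/2)$.

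### A.1 Proof of Lemma 1

Fix $j$, and let $h_j=1-\xi_j\psi_{j,a}/\phi_j$, which has mean zero. Let $F_b$ be the distribution function of $U_{j,b}$. Overlap gives $F_b(\ell_1)\le F_b(\ell_2)-\delta\le(1-\delta)F_b(\ell_2)$. So for every nonempty $D\subseteq\mathcal A\setminus\{a\}$,

$$\mathbb E\Big[\psi_{j,a}\prod_{b\in D}F_b(U_{j,a})\Big]\le\frac1\delta\prod_{b\in D}F_b(\ell_1)-\frac{1-\delta}\delta\prod_{b\in D}F_b(\ell_2)\le0.$$

Write $a\succ_jD$ if vote $j$ ranks $a$ above all of $D$. The last inequality says that

$$\mathbb E[\mathbf 1\{a\succ_jD\}\,h_j]\ge\Pr[a\succ_jD].\tag{1}$$

Condition on the other votes $P_{-j}$, and put $D_j=\{b\ne a:P_{-j}[a\succ b]=t-1\}$. If some $b\neq a$ has $P_{-j}[a\succ b]<t-1$, then $V_a\ge t$ is impossible. Otherwise, $V_a\ge t$ holds exactly when $a\succ_jD_j$. Using $\mathbb Eh_j=0$ when $D_j$ is empty, and (1) when it is not, we obtain

$$\mathbb E[\mathbf 1\{V_a\ge t\}h_j]\ge\Pr[V_a\ge t\text{ and }D_j\ne\emptyset].$$

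If $V_a=t$, choose $b$ with $P[a\succ b]=t$. Each of the $t$ agents $j$ who rank $a$ above $b$ has $b\in D_j$. Summing over $j$ proves the lemma. ∎

### A.2 Proof of Lemma 2(a)

Assume $k\ge2$, and generate the votes from independent uniform utilities in $[0,1]$. Among the $k$ likeliest contenders, antisymmetry gives an $a$ with $A_{ab}\le0$ for at least $(k-1)/2$ opponents $b$.

Condition on $x_j=1-U_{j,a}$ for all $j$. The numbers of votes won against $a$ by different opponents are then independent. Each is distributed as a sum $Y$ of independent Bernoulli$(x_j)$ variables. Put $\rho(x)=\Pr[Y>N/2+\sqrt N\mid x]$. Since $e^{-u}\le u^{-3/2}$ for $u>0$,

$$p_{(k)}\le\mathbb E(1-\rho)^{(k-1)/2}\le\Big(\frac{k-1}2\Big)^{-3/2}\,\mathbb E\rho^{-3/2}.$$

It remains to bound $\mathbb E\rho^{-3/2}$ by an absolute constant.

Fix $x\in(0,1)^N$. For $\lambda\ge0$, tilt the law of $Y$ by the density $e^{\lambda Y}/M(\lambda)$, where $M(\lambda)=\prod_j(1-x_j+x_je^\lambda)$. The tilted variable is again a sum of independent Bernoulli variables, so its variance is at most $N/4$. Its mean $\mu(\lambda)$ tends to $N$, and $\mu'(\lambda)$ equals that variance.

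Let $i$ be the least nonnegative integer such that $\lambda_i=i/\sqrt N$ satisfies $\mu(\lambda_i)\ge N/2+2\sqrt N$. By Chebyshev's inequality, the event $|Y-\mu(\lambda_i)|<\sqrt N$ has tilted probability at least $3/4$. On this event $Y>N/2+\sqrt N$. If $i\ge1$, minimality of $i$ gives $\mu(\lambda_i)\le N/2+\frac94\sqrt N$, so also $Y\le N/2+\frac{13}4\sqrt N$. Undoing the tilt, we get in either case

$$\rho(x)\ge\tfrac34\,e^{-13i/4}\prod_{j=1}^N\big((1-x_j)e^{-\lambda_i/2}+x_je^{\lambda_i/2}\big).$$

Raise this to the power $-3/2$, and bound the right side by its sum over all $i\ge0$. Direct integration gives

$$\int_0^1\big((1-x)e^{-\lambda/2}+xe^{\lambda/2}\big)^{-3/2}\,dx=\frac1{\cosh(\lambda/4)}.$$

Therefore

$$\mathbb E\rho^{-3/2}\le2\sum_{i\ge0}e^{5i}\cosh\Big(\frac i{4\sqrt N}\Big)^{-N}.$$

Each term is nonincreasing in $N$, because $u^{-2}\log\cosh u$ decreases for $u>0$. At $N=1024$, the $i$-th term is at most $2^{1024}e^{-3i}$. The series is thus bounded by an absolute constant. ∎

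### A.3 Proof of Lemma 2(b)

Put $\kappa=\delta^2/144$, $\eta=\kappa/4$, and $z=\sqrt{(2+\kappa)\log k}$. By increasing $C$, we may assume that $z$ exceeds any required constant depending on $\delta$. By decreasing $c$, we may assume that $z/\sqrt N$ is below any required positive constant depending on $\delta$.

**Step 1: each comparison has noise of its own.** Fix $a\ne b$, and define

$$I_j=\mathbf 1\{U_{j,a}>U_{j,b}\},\qquad f_j=\mathbb E[I_j\mid U_{j,a}],\qquad g_j=\mathbb E[I_j\mid U_{j,b}],$$

and $Z_j=I_j-f_j-g_j+\mathbb EI_j$. Let $\zeta_{uv}=\mathbb E[Z_j\mid U_{j,a}\in J_u,\ U_{j,b}\in J_v]$. Then

$$\zeta_{21}+\zeta_{32}+\zeta_{13}-\zeta_{12}-\zeta_{23}-\zeta_{31}=1,$$

because $I_j$ contributes $1$ and every function of a single utility cancels. Some $|\zeta_{uv}|$ is therefore at least $1/6$, which gives $\mathbb EZ_j^2\ge\delta^2/36=4\kappa$. Since $\mathbb E[Z_j\mid U_{j,b}]=0$,

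$$\mathbb E[f_j(1-f_j)]=\mathbb E(I_j-f_j)^2\ge\operatorname{Var}g_j+4\kappa.\tag2$$

**Step 2: orient each pair.** Put $L_{ab}=(A_{ab}+w(a,b))/2$, which is a constant plus $\sum_jI_j$. Define $\sigma_{ab}^2=\kappa N+\sum_j\operatorname{Var}f_j$. Exchanging $a$ and $b$ gives $\sigma_{ba}^2=\kappa N+\sum_j\operatorname{Var}g_j$. Both numbers lie in $[\kappa N,N]$. Say that $b$ *threatens* $a$ if

$$\mathbb EL_{ab}+z\sigma_{ab}\le z\sigma_{ba}.$$

Since $L_{ba}=-L_{ab}$, in every pair at least one alternative threatens the other.

**Step 3: a threat succeeds often enough.** Suppose that $b$ threatens $a$. Given the vector $U_a=(U_{j,a})_j$, the variance of $L_{ab}$ is $\tau^2=\sum_jf_j(1-f_j)$. Call $U_a$ *typical for $b$* if

$$\sum_j(f_j-\mathbb Ef_j)\le z\sigma_{ab}\qquad\text{and}\qquad\tau^2\ge(1+2\kappa)\sigma_{ba}^2.$$

By Bernstein's inequality, the first condition fails with probability at most $\exp(-z^2/(2+2\eta))$. By (2), $\mathbb E\tau^2\ge(1+2\kappa)\sigma_{ba}^2+\kappa N$. So by Hoeffding's inequality, the second fails with probability at most $e^{-32\kappa^2N}\le k^{-2}$.

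Given a typical $U_a$, the mean of $L_{ab}$ is at most $z\sigma_{ba}$. Put $y=z/\sqrt{1+\kappa}$. As $z$ is large and $\sigma_{ba}\ge\sqrt{\kappa N}$, we have $y\tau\ge z\sigma_{ba}+\sqrt N$. Hence (K) gives

$$\Pr[L_{ab}<-\sqrt N\mid U_a]\ge k^{-(1+\eta)(1+\kappa/2)/(1+\kappa)}.$$

Now $1+\eta<1+\kappa/2$ and $(1+\eta)(1+\kappa/2)<1+\kappa$. So for some $\gamma=\gamma(\delta)>0$, the vector $U_a$ is atypical with probability at most $2k^{-1-\gamma}$, and the last displayed probability is at least $k^{-1+\gamma}$.

**Step 4: combine the threats.** Among the $k$ likeliest contenders, some $a$ is threatened by at least $(k-1)/2$ others. By Markov's inequality, $U_a$ is typical for at least half of them, except with probability $4k^{-1-\gamma}$. Given $U_a$, the variables $L_{ab}$ are independent over $b$. Thus

$$p_{(k)}\le4k^{-1-\gamma}+\exp\big(-(k-1)k^{-1+\gamma}/4\big)\le Ck^{-1-\gamma}.\qquad∎$$

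## B Materials for Section 3: Optimal Rates

### B.1 Proof of Theorem 1

We prove both parts together, with $\delta=1/3$ in part (a). Constants may depend on $\delta$. We may assume $\phi n\ge4096$ and $B\le\sqrt{\phi n}/2$, since otherwise the bound is trivial.

Deleting or replacing $B$ votes changes each margin by at most $2B$, and $\min_{b\neq a}w_P(a,b)=2V_a-n$. So if $P$ is not $B$-stable, some $a$ has $|V_a-n/2|\le B$. It suffices to prove

$$\Pr[\exists a:V_a=t]\le C/\sqrt{\phi n}\tag3$$

for each of the at most $2B+1$ integers $t$ with $|t-n/2|\le B$. Every such $t$ is at least $n/4$.

**Step 1: reserve some noise.** Write $\pi_j=\phi\nu_j+(1-\phi)\nu_j'$, where $\nu_j$ is uniform in part (a) and $\delta$-overlapping in part (b). Put each agent in a set $S_0$ independently with probability $\phi/2$. Given $S_0$, let agent $j$ use $\nu_j$ with probability

$$\phi_j=1\ \text{ if }j\in S_0,\qquad\phi_j=\frac{\phi}{2-\phi}\ \text{ otherwise},$$

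and use $\nu_j'$ with the remaining probability. This generates $\vec\pi$, and $\phi_j\ge\phi/2$ for all $j$. By Chebyshev's inequality, $\Pr[|S_0|<\phi n/4]\le8/(\phi n)$.

Fix $S_0$ with $|S_0|\ge\phi n/4$. The number $N=\sum_j\xi_j$ of noisy votes is now always at least $\phi n/4$. In particular, $N\ge1024$ and $B\le\sqrt N$.

**Step 2: bound the correlations.** Write $H_a=G+T_a$, where

$$G=\sum_j(1-\xi_j/\phi_j),\qquad T_a=\sum_{j:\xi_j=1}(1-\psi_{j,a})/\phi_j.$$

Condition further on all $\xi_j$ and on the votes with $\xi_j=0$. Let $A$ be the margin matrix of those votes, and let $p_a$ be the conditional probability that $a$ is a contender. If $V_a\ge t$, then $a$ is a contender.

Under this conditioning $G$ is fixed. Hoeffding's lemma gives $\mathbb Ee^{\lambda T_a}\le e^{\lambda^2v^2/2}$ with $v=2\sqrt N/(\delta^2\phi)$. For an event $E$ of probability $p>0$, Jensen's inequality gives $\exp(\lambda\mathbb E[T_a\mid E])\le e^{\lambda^2v^2/2}/p$. Optimizing over $\lambda>0$ yields

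$$\mathbb E[\mathbf 1_ET_a]\le vp\sqrt{2\log(1/p)}.$$

The function $\Phi(p)=p\sqrt{\log(e/p)}$ is increasing on $[0,1]$, and $\Phi(p)\ge p$. So the conditional expectation of $\mathbf 1\{V_a\ge t\}H_a$ is at most $(|G|+\sqrt2v)\Phi(p_a)$.

**Step 3: sum over alternatives.** Lemma 1, applied conditionally on $S_0$ alone, now gives

$$t\sum_a\Pr[V_a=t\mid S_0]\le\mathbb E\Big[\Big(|G|+\frac{3\sqrt N}{\delta^2\phi}\Big)\sum_a\Phi(p_a)\ \Big|\ S_0\Big].\tag4$$

By Lemma 2, $\sum_a\Phi(p_a)\le C\sum_kk^{-1-\gamma}\sqrt{\log(ek)}\le C$, with $\gamma=1/2$ in part (a). In part (b), we choose $c_\delta$ small enough that $m\le e^{cN}$. Finally, $\mathbb EG^2\le2n/\phi$ and $\mathbb EN=\phi n$. Averaging over $S_0$, the probability in (3) is at most

$$\frac8{\phi n}+\frac{C\sqrt{n/\phi}}t\le\frac{C'}{\sqrt{\phi n}}.\qquad∎$$

### B.2 A Proof Diagram

Let $\mathcal Z=\mathcal A\setminus[4]$. The following profile on $[4]$ is from [2]:

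$$P_0=2\times1243+3\times2431+3\times3124+2\times4312.$$

Its margins on the pairs $12,13,14,23,24,34$ are $(4,-6,0,0,6,-4)$. Adding votes gives a tree with six *moves* and four leaves:

| First move | Second move | Resulting margins | Condorcet winner |
|---|---|---|---|
| $2\times1234$ | $3\times1342$ | $(9,-1,5,-1,5,1)$ | $3$ |
| $2\times1234$ | $5\times2134$ | $(1,1,7,7,13,3)$ | $1$ |
| $2\times4321$ | $3\times4213$ | $(-1,-5,-5,1,1,-9)$ | $2$ |
| $2\times4321$ | $5\times3421$ | $(-3,-13,-7,-7,-1,-1)$ | $4$ |

For an order $R$ on $[4]$, an *$R$-flip* reverses a vote that begins with the reverse of $R$. The new vote ranks $\mathcal Z$ first and then follows $R$. On margins within $[4]$, this has the effect of adding two copies of $R$.

**Lemma 3.** *Subdivide the moves into steps, and place an $n$-profile at every node. Suppose that each step on a move with order $R$ applies $R$-flips to a possibly empty set of at most $\min\{B,n-1\}$ identical votes. Suppose also that the leaves have the Condorcet winners in the table. Then, for each $X\in\{\mathrm{Par},\mathrm{HM},\mathrm{SP}\}$, every rule violates CC at a leaf or $X_B$ at a node.*

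*Proof.* Assume that $r$ satisfies $X_B$ at every node. Consider a nonempty step from $P$ to $P'$ whose new votes equal $\hat R$. We claim that $r(P')\succeq_{\hat R}r(P)$. For HM and SP, the flipped agents would otherwise gain by reversing their votes at $P$. For Par, let $P^-$ be the profile without them. Participation at $P'$ and at $P$ gives $r(P')\succeq_{\hat R}r(P^-)\succeq_{\hat R}r(P)$.

Suppose that the winner at the root is in $\mathcal Z\cup\{1,2\}$. It stays in that set along the move $1234$. If it is then in $\mathcal Z\cup\{1\}$, it stays there along $1342$, whose leaf has Condorcet winner $3$. If it is $2$, it stays in $\mathcal Z\cup\{2\}$ along $2134$, whose leaf has Condorcet winner $1$. Either way CC is violated. If the winner at the root is $3$ or $4$, use the last two rows in the same way. ∎

### B.3 Proof of Theorem 2

**Part (a).** At a $B$-stable profile, the Condorcetification of $r$ either is constant on all profiles that $B$ agents can reach, or agrees with $r$ on all of them. So it satisfies $X_B$ there if $r$ does.

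A constant rule satisfies $\mathrm{SP}_B$. Under a positional scoring rule with winner $a$, agents who prefer $b$ to $a$ cannot raise the score of $b$ relative to $a$ by abstaining or reversing their votes. With lexicographic tie-breaking, they therefore cannot elect $b$. Now apply Theorem 1.

**Part (b).** Let $t=\lceil20\sqrt{\phi n}\rceil+1$. Form a ground-truth profile from the following votes, each with $\mathcal Z$ at the bottom in a fixed order:

- $2t$ copies of $P_0$;
- for each of the six moves $k\times R$, $kt$ copies of $R$ and $kt$ copies of its reverse;
- $n-60t$ further votes, divided as evenly as possible between $1234$ and $4321$.

Carry out each move $k\times R$ by $kt$ $R$-flips, in $\lceil kt/B\rceil$ steps. The resulting tree has at most $20t/B+7$ nodes, and each path from the root flips at most $7t$ votes. At each leaf, the designated alternative beats the other members of $[4]$ by at least $2t-1$.

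Choose each agent independently with probability $\phi$ and replace her vote by a uniform ranking, using the same choices and rankings at every node. Each node now has a distribution in $\Pi_\phi^n$, and the steps still have the form required by Lemma 3.

Each of the twelve relevant leaf margins has mean at least $\frac23(2t-1)\ge t$ and variance at most $2\phi n$. It is therefore positive except with probability $1/200$. For large $n$, we have $7t<0.1n$, and with probability at least $0.9$ at most $0.4n$ votes are replaced. In that case every member of $[4]$ beats all of $\mathcal Z$ at every node. So Lemma 3 applies with probability at least $3/4$.

The four leaves violate CC with total probability at most $1/2$. Hence some node violates $X_B$ with probability at least

$$\frac{1}{4(20t/B+7)}\ge c\min\left\{1,\frac B{\sqrt{\phi n}}\right\}.\qquad∎$$

### B.4 Proof of Theorem 4

**Upper bound.** Apply (4) with $\phi=B=1$ and $S_0=[n]$. Then $G=0$, $N=n$, and $A=0$. By symmetry and Lemma 2(a), every $p_a$ is at most $Cm^{-3/2}$, so $\sum_a\Phi(p_a)\le C\sqrt{(\log m)/m}$. The rules in Theorem 2(a) therefore attain the stated bound.

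**Lower bound.** Put $\mu=n/(m(m-1)(m-2)(m-3))$ and $t=\lfloor\sqrt\mu\rfloor$. For each of the six orders $R$ in the table, let $x_R$ count the votes that begin with the reverse of $R$, and let $y_R$ count those that end with $R$. Since $m\ge5$, these twelve classes are disjoint. Each count has mean $\mu$. For a constant $L$ to be chosen, call $P$ *good* if:

1. its margins within $[4]$ differ by at most $t$ from those of $2t\times P_0$;
2. $w_P(a,b)>14t$ for all $a\in[4]$ and $b\in\mathcal Z$;
3. all $x_R$ and $y_R$ are within $L\sqrt{\mu\log m}$ of $\mu$.

**Step 1: good profiles have probability $m^{-O(1)}$.** The six margins within $[4]$, divided by $\sqrt n$, have a fixed covariance matrix with eigenvalues $1/3$ and $5/3$. By the multivariate Berry–Esseen theorem [1], their law and its Gaussian limit agree on every convex set up to $O(n^{-1/2})$. Condition 1 specifies a cube of side at least $m^{-2}$ in a bounded region. So it has probability at least $cm^{-12}$ when $n\ge m^C$.

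Generate the votes from uniform utilities in $[0,1]$. Put $\lambda=K\sqrt{n\log m}$ for a large constant $K>14$, and $\bar w(b)=\frac14\sum_{a\le4}w_P(a,b)$ for $b\in\mathcal Z$. Given the utilities of $[4]$, each $\bar w(b)$ has mean

$$T=\frac14\sum_j\sum_{a\le4}(2U_{j,a}-1).$$

By (K), $\Pr[T\ge3\lambda]\ge m^{-O(1)}$. By Hoeffding's inequality, each $\bar w(b)$ falls below $T-\lambda$ with conditional probability at most $m^{-K^2/2}$. So the event $E$ that $\bar w(b)\ge2\lambda$ for all $b\in\mathcal Z$ has probability at least $m^{-O(1)}$.

Now condition only on the positions of the members of $\mathcal Z$ in all votes. This determines $E$, and leaves the orders on $[4]$ independent and uniform. Condition 1 thus still has probability at least $cm^{-12}$. Each $w_P(a,b)$ with $a\in[4]$ and $b\in\mathcal Z$ has conditional mean $\bar w(b)$. So on $E$, condition 2 fails with probability at most $4m^{1-K^2/2}$. For large $K$, conditions 1 and 2 therefore hold together with probability at least $m^{-O(1)}$.

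By Chernoff's bound, condition 3 fails with probability at most $24m^{-L^2/3}$. Taking $L$ large completes this step.

**Step 2: flips distort the measure only polynomially.** From a good $P$, carry out each move $k\times R$ by $kt$ single $R$-flips, choosing an eligible vote uniformly each time. The tree has $20t+1$ nodes. By conditions 1 and 2, Lemma 3 applies with $B=1$.

Fix a node, reached by $s_R\le5t$ flips of each type $R$, and fix a profile $P'$. The counts $x_R,y_R$ of any root leading to $P'$ at this node are determined by $P'$. There are at most $\prod_R\binom{y_R+s_R}{s_R}$ such roots, and each leads to $P'$ with probability $\prod_R\binom{x_R}{s_R}^{-1}$. So the probability that the root is good and this node equals $P'$ is at most the IC probability of $P'$ times

$$\prod_R\Big(\frac{y_R+s_R}{x_R-s_R}\Big)^{s_R}\le\exp\big(O(\sqrt{\log m})\big)\le m^{O(1)},$$

where we used condition 3 and $t\le\sqrt\mu$. Summing over nodes and violating profiles gives

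$$\Pr[P\text{ is good}]\le(20t+1)\,m^{O(1)}\,\mathrm{Vio}_{\Pi_1}(\mathrm{CC}\wedge X_1,r,n).$$

Since $t\le\sqrt n$, the lower bound follows. ∎

## C Materials for Section 3: Schulze and Ranked Pairs

### C.1 Lemma 4 and Its Proof

Let $\mathcal N_0$ be a single arc from a source to a sink. Form $\mathcal N_{d+1}$ from two parallel branches, each consisting of two copies of $\mathcal N_d$ in series. Thus $\mathcal N_d$ is acyclic and has $4^d$ arcs. Given arc weights, its *value* is the greatest strength of a path from the source to the sink.

**Lemma 4.** *Give the arcs of two copies of $\mathcal N_d$ independent weights, each a sum of $N$ independent uniform signs. The two values are equal with probability at least $c\min\{1,(3/2)^d/\sqrt N\}$. For $N=0$ they are always equal.*

*Proof.* Let $N\ge1$, let $W$ be an arc weight, and let $\beta$ be the value of one copy. Put $Q(x)=\Pr[W\ge x]$ for $x\in N+2\mathbb Z$. Then $\Pr[\beta\ge x]=f^{\circ d}(Q(x))$, where $f(p)=1-(1-p^2)^2$.

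The function $f$ is increasing on $[0,1]$, fixes $p_*=(\sqrt5-1)/2$, and has $f'(p_*)=4p_*^2>3/2$. Choose $\epsilon\in(0,0.1)$ with $f'\ge3/2$ on $[p_*-\epsilon,p_*+\epsilon]$, and put $\epsilon'=\epsilon(2/3)^d$. Let $x_1$ be the largest lattice point with $Q(x_1)\ge p_*+\epsilon'$, and $x_2$ the smallest with $Q(x_2)\le p_*-\epsilon'$. Iterating $f$ gives

$$\Pr[x_1\le\beta<x_2]\ge2\epsilon.$$

The lattice points $x$ with $x_1<x<x_2-2$ have total $W$-probability less than $2\epsilon'$. At each of them both tails of $W$ exceed $1/4$. Chebyshev's inequality then gives $|x|\le2\sqrt N$, and Stirling's formula gives $\Pr[W=x]\ge c/\sqrt N$. Hence $[x_1,x_2)$ contains at most $2+C(2/3)^d\sqrt N$ lattice points. By Cauchy–Schwarz,

$$\sum_x\Pr[\beta=x]^2\ge\frac{4\epsilon^2}{2+C(2/3)^d\sqrt N}.\qquad∎$$

### C.2 Proof of Theorem 3

Let $d\ge0$ be the largest integer with $4^{d+1}+6\le m$ and $4^d\le n^2$. Since $3/2>4^{1/4}$, we have $(3/2)^d\ge c\min\{m^{1/4},\sqrt n\}$.

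**Step 1: the graph.** Take copies $1$ and $2$ of $\mathcal N_d$, and write $\bar\imath=3-i$. For each arc $e$, create alternatives $e^-$ and $e^+$. Let $K_i$ be the set of these alternatives for copy $i$. Add alternatives $a_1,a_2,b_1,b_2$, and for ranked pairs also $q_1,q_2$. Call all of these *active*.

A *layer* is a vertex-disjoint union of complete directed bipartite graphs $S\to T$. For both rules we use three layers, each with a *level*:

- **Race arcs (level 3):** $e^-\to e^+$ for every $e$.
- **Exit arcs (level 4):** $b_i\to a_{\bar\imath}$ for $i=1,2$.
- **Junction arcs (level 5):** $\{e^+:e\text{ enters }v\}\to\{e^-:e\text{ leaves }v\}$ for each network vertex $v$. At the source of copy $i$ the left set is $\{a_i\}$, and at its sink the right set is $\{b_i\}$.

For Schulze, add the layer of arcs $\{a_{\bar\imath}\}\to K_i$ at level 5. For ranked pairs, add three layers: the arcs $q_i\to a_i$ at level 4, the arcs $a_{\bar\imath}\to q_i$ at level 2, and $\{q_1,q_2\}\to K_1\cup K_2\cup\{b_1,b_2\}$ at level 1. All other ordered pairs of active alternatives have level 0.

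Call a profile *ordered* if pairs of higher level have strictly larger margins, and every active alternative beats every inactive one. Let $\beta_i$ be the value of copy $i$ under the weights $w_P(e^-,e^+)$. Put $y_i=a_i$ for Schulze and $y_i=q_i$ for ranked pairs.

**Step 2: the winners.** We claim that at an ordered profile all winners lie in $\{y_1,y_2\}$, and that $y_i$ is the only winner if $\beta_i>\beta_{\bar\imath}$.

*Schulze.* Every edge from an inactive alternative to an active one is negative, so inactive alternatives lose. Each $x\in K_i\cup\{b_i\}$ is reached from $a_{\bar\imath}$ by arcs of level 5, whereas all edges into $a_{\bar\imath}$ are lighter. So $x$ loses. A simple path from $a_i$ to $a_{\bar\imath}$ along arcs of positive level must traverse copy $i$, and its lightest edge is a race arc. All other simple paths are weaker. Thus $s[a_i,a_{\bar\imath}]=\beta_i$, which proves the claim.

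*Ranked pairs.* Among arcs of level at least 3, every cycle traverses both copies. So all arcs of levels 4 and 5 are fixed, and a race arc is skipped only if the other copy already has a fixed path from source to sink. After level 3, exactly one copy $i$ therefore has such a path. If the values differ, it is the copy with the larger value.

At level 2, the arc $a_{\bar\imath}\to q_i$ is skipped, because $q_i$ already reaches $a_{\bar\imath}$. The arc $a_i\to q_{\bar\imath}$ is fixed, because $q_{\bar\imath}$ does not reach $a_i$. As $q_i$ has no fixed incoming edge, its arcs of level 1 are fixed too. It then reaches every active alternative, so all later edges into it from active alternatives are skipped. Its edges to inactive alternatives are fixed before their reverses are considered. Hence $q_i$ wins, which proves the claim.

**Step 3: the ground truth.** A layer with blocks $S_1\to T_1,\dots,S_k\to T_k$ and remaining active alternatives $O$ is realized by the two votes

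$$S_1T_1\cdots S_kT_kO\qquad\text{and}\qquad\overleftarrow O\,\overleftarrow{S_k}\overleftarrow{T_k}\cdots\overleftarrow{S_1}\overleftarrow{T_1},$$

where an arrow reverses the internal order of a set [4]. These votes agree exactly on the arcs of the layer.

We can arrange that the first vote ranks $e^-$ above $e^+$ for every $e$. This is automatic for the race layer. For the junction layer, list the network vertices in topological order. In every other layer, $e^-$ and $e^+$ belong to the same set, so we only need to choose its internal order. Both votes are then *aligned*: each orders all pairs $(e^-,e^+)$ in the same direction.

Let $u=\lfloor n/40\rfloor$. For each layer of level $\lambda$, use $\lambda u$ copies of its two votes. This takes at most $38u$ agents. Add two *special* agents. The first ranks $y_2$ above $y_1$, every $e^-$ above $e^+$ in copy 1, and every $e^+$ above $e^-$ in copy 2. The second has the reverse order. Divide the remaining agents as evenly as possible between an aligned vote and its reverse. Finally, append the inactive alternatives to the bottom of every vote.

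Replace each vote independently by a uniform ranking with probability $\phi$. Up to an error of $1$, an arc of level $\lambda\ge1$ has expected margin $2(1-\phi)\lambda u$, and a pair of level 0 has expected margin at most $0$. There are $O(n^4)$ active pairs. By Hoeffding's inequality, except with probability $e^{-\Omega(n)}$, all their margins are within $u/2$ of their means and at most $0.4n$ votes are replaced. For large $n$, the profile is then ordered, and it remains ordered after any one vote is deleted.

**Step 4: ties give violations.** Let $N$ be the number of replaced votes. Both special votes survive with probability at least $4/9$. Given this, $N\le2\phi n$ with probability at least $1/2$, by Markov's inequality. Condition on any set of replaced agents with these two properties.

The special votes cancel, and all other surviving votes are aligned. So the surviving votes contribute the same amount to every race margin. The replaced votes contribute independent sums of $N$ uniform signs, because the pairs $\{e^-,e^+\}$ are disjoint. Lemma 4 and the choice of $d$ now give

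$$\Pr[\text{both special votes survive and }\beta_1=\beta_2]\ge c\min\{1,m^{1/4}/\sqrt{\phi n}\}.$$

This is at least $c/\sqrt n$, so excluding the exceptional event of Step 3 changes only the constant.

Consider one of the remaining profiles. If $r(P)=y_1$, let the first special agent abstain. Then $\beta_1$ falls by $1$ and $\beta_2$ rises by $1$, so $y_2$ wins, which she prefers. If $r(P)=y_2$, the second special agent obtains $y_1$ by abstaining. In both cases $\mathrm{Par}_1$ is violated. ∎
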